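# A Deterministic Subquadratic Approximation Scheme for the Single-Sink Fixed-Charge Transportation Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the single-sink fixed-charge transportation problem (SSFCTP), a demand must be met from $n$ capacitated suppliers, each charging a fixed cost and a unit cost. Görtz and Klose obtained a worst-case ratio of $3/2$ in time $O(n^2)$. We show that, for integer data, the ratio $1+\varepsilon$ can be attained deterministically in time $\tilde O(n+\varepsilon^{-\rho})$. Here $\rho\in[1,2]$ is the exponent of any deterministic algorithm for integer $(\min,+)$-convolution, and $\tilde O$ hides factors polylogarithmic in $n$, $1/\varepsilon$ and the largest input number. A recent convolution algorithm permits $\rho=1.834$. The method handles all demands at once and extends to nondecreasing piecewise linear concave costs, with $n$ replaced by the number of pieces. For the all-demands problem, the attainable exponents are exactly those of convolution. The main tool is a rule for thinning lists of partial solutions whose total error does not grow with the number of lists.

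*Key words:* fixed-charge transportation problem, concave costs, approximation schemes, $(\min,+)$-convolution, worst-case analysis

## 1 Introduction

An instance of the single-sink fixed-charge transportation problem (SSFCTP) has suppliers $j=1,\dots,n$ with capacities $b_j$ and a sink with demand $D$. The task is to determine

$$Z(D)=\min\Big\{\sum_{j=1}^n g_j(x_j):\ \sum_{j=1}^n x_j=D,\ \ 0\le x_j\le b_j\Big\},\tag{1}$$

where $g_j(0)=0$ and $g_j(x)=f_j+c_jx$ for $x>0$. We also allow a supplier to offer several tariffs, so that

$$g_j(x)=\min_i\,(f_{ji}+c_{ji}x)\qquad\text{for }x>0.\tag{2}$$

This describes nondecreasing piecewise linear concave costs. Let $N$ be the total number of tariffs, so that $N=n$ for the SSFCTP. Capacities and cost coefficients are nonnegative integers not exceeding $W$, with $b_j\ge1$. Demands are integers between $0$ and $\sum_jb_j$. For an accuracy $0<\varepsilon\le1$, the notation $\tilde O$ hides factors polynomial in $\log(2NW/\varepsilon)$.

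Görtz and Klose (2006) gave a 2-approximation for the SSFCTP in time $O(n\log n)$ and a $3/2$-approximation in time $O(n^2)$. They proposed fully polynomial approximation schemes as a subject for further work. Such schemes are available for more general supply problems (Chauhan et al., 2005; Burke et al., 2008; Ng et al., 2008; Aardal et al., 2015). One can also discretize each $g_j$ and use the multiple-choice knapsack scheme of Bringmann et al. (2026, Theorem 13), which takes time $\tilde O(n/\varepsilon^2)$. All earlier bounds known to us for the SSFCTP multiply a power of $n$ by a power of $1/\varepsilon$.

More is known about the binary knapsack problem, whose complexity is tied to the $(\min,+)$-convolution $k\mapsto\min_{i+j=k}(A_i+B_j)$. Call $\rho\in[1,2]$ *admissible* if the convolution of two integer sequences of length $m$ can be computed deterministically in time $m^\rho$, up to a factor polynomial in $\log m$ and the bit length of the entries. Trivially, $2$ is admissible. Alman and Vassilevska Williams (2026) broke the quadratic barrier, and an algorithm of Liu makes $1.834$ admissible (see Zhou, 2026, Lemma 3.9).

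Chen et al. (2024) and Mao (2024) approximate the knapsack problem in time $\tilde O(n+\varepsilon^{-2})$. In the work closest to ours, Chen et al. (2026) reach $\tilde O(n+\varepsilon^{-\rho})$ by means of an inverse theorem for subset sums. Their analysis treats omitted as well as selected items, so we claim no new bound for the min-knapsack case $c_j=0$. The SSFCTP has a further difficulty. One unknown supplier may deliver an unknown part of its capacity, and that supplier is then unavailable to the rest of the solution. Enumerating these choices produces $\tilde O(n/\varepsilon)$ knapsack problems.

In this paper, problem (1)–(2) is approximated within $1+\varepsilon$, deterministically and for all demands at once, in time

$$\tilde O(N+\varepsilon^{-\rho})$$

for every admissible $\rho$ (Prop. 3). Sect. 2 collects elementary facts. Sect. 3 proves the main new tool, which thins any number of lists of solutions at a loss that does not grow with their number. It uses no additive combinatorics, and no knapsack scheme is needed as a subroutine. Sect. 4 combines it with the halving method of Chan (2026) to obtain the algorithm. Sect. 5 shows that a better exponent for the all-demands problem would give a better exponent for convolution, and Sect. 6 concludes.

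## 2 Extreme solutions and linear programming relaxation

The following property of concave minimization is classical.

**Proposition 1.** *Problem (1)–(2) has an integral optimal solution in which at most one supplier $t$ satisfies $0<x_t<b_t$.*

*Proof.* Each $g_j$ is concave on $[0,b_j]$, so a vertex of the feasible polytope is optimal. At a vertex, at most one variable lies strictly between its bounds. The demand equation makes that variable integral. □

Let $\ell$ be the smallest positive integer with $2^\ell>56\ell^3NW^2/\varepsilon$, and put $M=2^\ell$. Then $\ell\ge19$ and $\ell=O(\log(2NW/\varepsilon))$. Let $Q$ be the smallest power of two with

$$Q\ge14\ell^3/\varepsilon.\tag{3}$$

In Sects. 2–4, all cost coefficients are multiplied by $Q$. Every positive value $Z(D)$ is then at least $Q$. We write $C_j=g_j(b_j)$. A further parameter $\delta\in\{1,2,4,\dots,M\}$ serves as the unit of error.

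A *plan* is an integer vector $x$ with $0\le x_j\le b_j$. Its cost $g(x)=\sum_jg_j(x_j)$ and its volume $v(x)=\sum_jx_j$ are integers in $[0,M)$. A set of suppliers is identified with the plan that uses exactly these suppliers at full capacity. A plan $y$ *replaces $x$ with loss $e$* if

$$v(y)\ge v(x)\quad\text{and}\quad g(y)\le g(x)+e.$$

Surplus volume can always be removed without raising the cost. A *list on $J$* is a nonempty family of plans that use only suppliers in $J$. Among plans of one list with equal cost and volume, only one is kept.

Cheap suppliers can be treated greedily.

**Lemma 1.** Let $C_j\le\delta$ for all $j\in J$, and order $J$ by nondecreasing $C_j/b_j$. Every plan on $J$ is replaced with loss $\delta$ by a prefix of this order.

*Proof.* Concavity gives $g_j(x_j)\ge C_jx_j/b_j$. Under these linear costs, a given volume is supplied most cheaply by filling the suppliers in the stated order (Görtz and Klose, 2006, Prop. 1). Filling the last one completely adds at most $\delta$. □

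The next lemma will deal with the supplier $t$ of Prop. 1.

**Lemma 2.** Let $R$ be a set of suppliers with $N_R$ tariffs, and let $w$ be a positive multiple of $\delta$. In time $\tilde O(N_R+w/\delta)$ one can compute a list $H(R,w)$ on $R$ of at most $1+w/\delta$ plans, each of cost at most $w$, with the following property. Every plan of cost at most $w$ that uses a single supplier of $R$ is replaced with loss $\delta$ by a member of the list.

*Proof.* For each budget $z=0,\delta,\dots,w$, keep a largest integral shipment from a single supplier that costs at most $z$, possibly the zero shipment. Rounding a cost up to the next budget proves the replacement property.

A tariff $(f,c)$ of supplier $j$ affords the amount $\min\{b_j,(z-f)/c\}$ for $z\ge f$, read as $b_j$ if $c=0$. The graph of this function consists of at most two line segments. The upper envelope of all segments is computed in time $\tilde O(N_R)$ (Hershberger, 1989). We evaluate it at the budgets and round down. The cost of each resulting shipment is found by binary search among the pieces of $g_j$. □

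## 3 Thinning lists of solutions

If each of $m$ lists is rounded to cost multiples of $\delta$, the total loss may be $m\delta$. Bringmann and Nakos (2021) avoid such an accumulation for subset sum, and Mao (2024) does so for the knapsack problem by keeping pieces of convex hulls. The rule below has the same purpose, but can be implemented by convolutions of near-linear total length. It keeps maximizers of $v-\mu g$, using few multipliers $\mu$ in narrow cost windows and many in wide ones.

For $h=0,\dots,\ell-1$ let

$$\Lambda_h=\{2^e(1+i2^{-h}):\ e,i\in\mathbb Z,\ -\ell\le e<\ell,\ 0\le i\le2^h\}.$$

This set has $O(\ell2^h)$ elements and ranges from $1/M$ to $M$. Neighbours $\alpha<\beta$ in $\Lambda_h$ satisfy $\beta-\alpha\le2^{-h}\alpha$, and $\Lambda_{h+1}$ arises by inserting all midpoints.

A sublist $Y\subseteq X$ is a *sketch* of $X$ if for every $x\in X$, every $h$ and every $\mu\in\Lambda_h$ there is a $y\in Y$ with

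$$|g(y)-g(x)|\le2^h\delta\quad\text{and}\quad v(y)-\mu g(y)\ge v(x)-\mu g(x).\tag{4}$$

Put $\Delta=6\ell\delta$.

**Proposition 2.** *Let $X_1,\dots,X_m$ be lists on pairwise disjoint sets of suppliers, and let $Y_u$ be a sketch of $X_u$. For any plans $x^u\in X_u$ there are plans $y^u\in Y_u$ such that $\sum_uy^u$ replaces $\sum_ux^u$ with loss $\Delta$.*

*Proof.* For $y\in Y_u$ put $G(y)=g(y)-g(x^u)$ and $V(y)=v(y)-v(x^u)$. Call $y$ *$\mu$-valid* if $V(y)\ge\mu G(y)$. A *selection* on a set of indices picks one member of $Y_u$ for each index $u$ in the set. We extend $G$ and $V$ additively to selections, and call a selection $\mu$-valid if all its members are.

Let $E=4\ell\delta$. Since $E+2\delta\le\Delta$, it suffices to refute the assumption that

$$\text{no selection on all indices has }V\ge0\text{ and }G\le E+2\delta.\tag{5}$$

We bisect on the multiplier. Finer multipliers allow larger cost changes in (4), so we also build up a reserve of indices that can offset these changes. Precisely, for $h=0,\dots,\ell-1$ we construct an index set $R$, neighbours $\alpha<\beta$ in $\Lambda_h$, a closed interval $T$ of length at least $2^{h+1}\delta$, and selections $p,q$ on the complement of $R$ such that:

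(i) For every $s\in T$ there is a selection $r$ on $R$ with $E\le s+G(r)\le E+2\delta$ and $V(r)\ge\mu(G(r)-4h\delta)$ for all $\mu\in[\alpha,\beta]$.

(ii) The selection $p$ is $\alpha$-valid, $q$ is $\beta$-valid, and all their members have $|G|\le2^h\delta$.

(iii) $G(p)>\max T$ and $G(q)<\min T$.

Whenever (i) holds with $h\le\ell$, it has the following consequence:

$$G(z)\notin T\ \text{ for every $\mu$-valid selection $z$ on the complement of $R$ with }\mu\in[\alpha,\beta].\tag{6}$$

Otherwise, take $r$ from (i) for $s=G(z)$. Then $G(z)+G(r)\le E+2\delta$ and $V(z)+V(r)\ge\mu(G(z)+G(r)-E)\ge0$, contrary to (5).

*Start.* Let $R=\emptyset$ and $T=[E,E+2\delta]$, so that (i) holds for all multipliers. For each $\mu\in\Lambda_0$, use (4) to choose a $\mu$-valid selection $z^\mu$ whose members have $|G|\le\delta$. By (6), $G(z^\mu)\notin T$.

For $\mu=1/M$ we have $V(z^\mu)\ge G(z^\mu)/M>-1$. Integrality gives $V(z^\mu)\ge0$, so $G(z^\mu)>\max T$ by (5). For $\mu=M$ we have $G(z^\mu)\le V(z^\mu)/M<1\le\min T$. Hence some neighbours $\alpha<\beta$, with $p=z^\alpha$ and $q=z^\beta$, satisfy (iii).

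*Aligning the selections.* Suppose (i)–(iii) hold for $h$. If $p_u\ne q_u$ and $q_u$ is $\alpha$-valid, replace $p_u$ by $q_u$. This changes $G(p)$ by at most $2^{h+1}\delta$, so $G(p)$ cannot jump over $T$. By (6) it cannot enter $T$ either. Thus (ii) and (iii) persist. Symmetrically, if $p_u\ne q_u$ and $p_u$ is $\beta$-valid, replace $q_u$ by $p_u$.

When no such change is left, every index with $p_u\ne q_u$ satisfies

$$\alpha G(p_u)\le V(p_u)<\beta G(p_u),\qquad\beta G(q_u)\le V(q_u)<\alpha G(q_u).$$

It follows that $G(q_u)<0<G(p_u)$.

*Enlarging the reserve.* Collect such indices one by one in a set $F$, until

$$\Phi:=\sum_{u\in F}\big(G(p_u)-G(q_u)\big)$$

reaches $2^{h+1}\delta$ or none is left. Each term is at most $2^{h+1}\delta$, so $\Phi\le2^{h+2}\delta$. Let $z$ be a selection on $F$ with $z_u\in\{p_u,q_u\}$. The signs just established give $\sum_{u\in F}|G(z_u)|\le\Phi$. Hence, for $\mu\in[\alpha,\beta]$,

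$$V(z)\ge\mu G(z)-(\beta-\alpha)\Phi\ge\mu\big(G(z)-4\delta\big).\tag{7}$$

Write $p_F,q_F$ for the restrictions to $F$. Passing from $q_F$ to $p_F$ one index at a time raises $G(z)$ in steps no longer than $T$. The intervals $T-G(z)$ therefore cover

$$T'=[\min T-G(p_F),\ \max T-G(q_F)].$$

Together with (7), this shows that (i) holds for $R\cup F$ and $T'$, with $h+1$ in place of $h$. Consequently (6) holds for them as well.

Let $p',q'$ be the restrictions of $p,q$ to the complement of $R\cup F$. From (iii) we get $G(p')>\min T'$ and $G(q')<\max T'$. Now (6) forces

$$G(p')>\max T'\quad\text{and}\quad G(q')<\min T'.$$

In particular $p'\ne q'$. So the indices were not exhausted when $F$ was formed, and $\Phi\ge2^{h+1}\delta$. Thus $T'$ has length at least $2^{h+2}\delta$.

*Bisection.* If $h<\ell-1$, let $\mu=(\alpha+\beta)/2\in\Lambda_{h+1}$. Choose a $\mu$-valid selection $z$ on the complement of $R\cup F$ whose members have $|G|\le2^{h+1}\delta$. By (6), $G(z)$ lies above or below $T'$. In the first case replace $(\alpha,p')$ by $(\mu,z)$, and in the second replace $(\beta,q')$ by $(\mu,z)$. This establishes (i)–(iii) for $h+1$.

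If $h=\ell-1$, we have obtained $\Phi\ge2^\ell\delta\ge M$. But $\Phi$ is the difference of the costs of two plans, and is therefore smaller than $M$. This contradiction refutes (5). □

The algorithm never carries out this bisection. It only has to compute sketches.

For lists $P,P'$ on disjoint sets of suppliers, let $P+P'$ be the list of all pairwise sums. A *corner* of a list is a plan that is the unique maximizer of $v-\mu g$ in the list for some $\mu>0$. For every $\mu>0$, some corner is a maximizer, as is seen by perturbing $\mu$.

**Lemma 3.** Suppose that the costs in each of $P$ and $P'$ lie in an interval of length $w$. A sketch $P\otimes P'$ of $P+P'$ can be computed in time $\tilde O(|P|+|P'|+(w/\delta)^\rho)$. It consists of the corners of $P+P'$ and $O(\ell^2w/\delta)$ further plans. Moreover, $P+P'$ has at most as many corners as $P$ and $P'$ together.

*Proof.* Find the corners of $P$ and $P'$ by planar convex hull computations. Merging the two sequences in the order of $\mu$ gives the corners of $P+P'$ and the bound on their number. The corners ensure (4) whenever $2^h\delta\ge2w$.

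For each $h$ with $2^h\delta<2w$, put a plan $x$ into bucket $\lfloor g(x)/(2^{h-1}\delta)\rfloor$. Each list spans $O(w/(2^h\delta))$ consecutive buckets. Compute the convex hull of each bucket. For every $\mu\in\Lambda_h$, binary search on these hulls gives the two sequences of bucket maxima of $v-\mu g$, with $-\infty$ for empty buckets. Compute their $(\max,+)$-convolution and keep a maximizing pair of plans for each finite entry. Two pairs with the same sum of bucket numbers differ in cost by less than $2^h\delta$. This proves (4).

After multiplication by $M^2$, the finite entries are integers of $O(\ell)$ bits. A sufficiently negative integer represents $-\infty$, and a maximizing pair is recovered by encoding one index in additional low-order bits. The convolutions have total length

$$\sum_h|\Lambda_h|\cdot O\big(w/(2^h\delta)\big)=O(\ell^2w/\delta).$$

The time bound follows from $\sum_im_i^\rho\le(\sum_im_i)^\rho$. □

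A plan in $P\otimes P'$ is stored as its cost, its volume and two pointers.

## 4 Approximation scheme

Put $U=Q\delta$, and consider solutions of cost at most $U$. Lemma 3 merges many lists quickly if their cost ranges add up to $\tilde O(U)$. The sum $\sum_jC_j$ may be far larger. We therefore divide the suppliers into groups such that some good solution uses only a few suppliers from each.

Sects. 4.1 and 4.2 adapt the canonical subsets and halvers of Chan (2026), which Chen et al. (2026) also employ. Here sketches take the place of Chan's exact tables. Let $K=24\ell^4$. A *pool of scale $\gamma\ge\delta$* is a set of suppliers with $\gamma<C_j\le2\gamma$.

### 4.1 Small sets of suppliers

The *catalogue* of a pool $B$ is constructed as follows. Sort $B$ by $C_j$ and build a balanced binary tree over this order. Its nodes are intervals $I\subseteq B$, and its height is at most $\ell$. For every node $I$ and $0\le s\le\min\{K,|I|\}$, we store a list $P(I,s)$ of $s$-element subsets of $I$. At a leaf, this is the only such subset. At a node with children $I',I''$, let

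$$P(I,s)=\bigcup_{s'+s''=s}P(I',s')\otimes P(I'',s'').$$

Write $P(B)=\bigcup_sP(B,s)$. For an empty pool, this list contains only the zero plan.

**Lemma 4.** The catalogue of a pool $B$ of scale $\gamma$ contains $\tilde O(|B|+\gamma/\delta)$ sets and is computed in time $\tilde O(|B|+(\gamma/\delta)^\rho)$.

*Proof.* All corners are kept in Lemma 3. By induction, $P(I,s)$ thus contains, for every $\mu>0$, a maximizer of $v-\mu g$ over all $s$-element subsets of $I$.

Let $S,S'$ be different corners of $P(I,s)$, belonging to multipliers $\mu<\mu'$. For $i\in S\setminus S'$ and $j\in S'\setminus S$, optimality gives

$$b_i-\mu C_i\ge b_j-\mu C_j,\qquad b_j-\mu'C_j\ge b_i-\mu'C_i.$$

Adding these inequalities yields $C_i\ge C_j$. Rank the distinct values $C_j$, $j\in I$, in increasing order. Different corners have different costs, so $S'$ has a strictly smaller rank sum than $S$. Hence $P(I,s)$ has at most $s|I|+1$ corners.

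The costs in $P(I,s)$ lie in an interval of length $w_I=K(\max_{j\in I}C_j-\min_{j\in I}C_j)$. By Lemma 3 and the bound on the corners at the children, $|P(I,s)|=\tilde O(|I|+w_I/\delta)$. The $O(K^2)$ merges at $I$ therefore take time $\tilde O(|I|+(w_I/\delta)^\rho)$. At each depth of the tree, the numbers $|I|$ add up to at most $|B|$ and the numbers $w_I$ to at most $K\gamma$. Summation proves both bounds. □

**Lemma 5.** Consider pairwise disjoint nodes $I$, possibly of different catalogues, and sets $S_I\subseteq I$ with $|S_I|\le K$. There are sets $S'_I\in P(I,|S_I|)$ whose union replaces $\bigcup_IS_I$ with loss $\ell\Delta$.

*Proof.* Process the given nodes and their descendants by increasing height. At the leaves, the current subsets are already listed. When an inner node is reached, its current subset belongs to some $P(I',s')+P(I'',s'')$. Nodes of equal height are disjoint. One application of Prop. 2 therefore moves all their subsets into the corresponding sketches, with total loss $\Delta$ and with unchanged cardinalities. At most $\ell$ applications are needed. □

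### 4.2 Splitting a pool

**Lemma 6.** In time $\tilde O(|B|+(\gamma/\delta)^\rho)$, a pool $B$ of scale $\gamma$ can be partitioned into $B_1,B_2$ so that every set $A$ in its catalogue satisfies

$$|A\cap B_i|\le(1+1/\ell)|A|/2+3\ell^2\qquad(i=1,2).\tag{8}$$

*Proof.* Put $\eta=1/\ell$ and consider

$$\Psi=\sum_A\sum_{i=1}^2\frac{(1+\eta)^{|A\cap B_i|}}{(1+\eta/2)^{|A|}}.$$

For a uniformly random partition, each term has expectation one. There are at most $4n^2$ lists with at most $M^2$ members each, so the expectation of $\Psi$ is at most $M^4$.

Assign the suppliers one at a time without increasing the conditional expectation. Each decision involves only the sets containing that supplier. The conditional terms have common denominator $(2\ell+1)^K$ and bit length polynomial in $\ell$. Lemma 4 thus gives the time bound.

In the end, every term is at most $M^4$. Taking logarithms and using $\ln(1+\eta)\ge\eta/(1+\eta)$ and $\ln(1+\eta/2)\le\eta/2$, we obtain

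$$|A\cap B_i|\le(1+\eta)|A|/2+4\ell(\ell+1)\ln2.$$

Since $\ell\ge19$, this implies (8). □

The same partition works whichever supplier is used partially.

**Lemma 7.** Let pairwise disjoint pools $B$ be split according to Lemma 6. Let $S$ be a subset of their union with $|S\cap B|\le k_B$, where $k_B>K$. Optionally, let a supplier $t\notin S$ be specified. Then $S$ is replaced with loss $\ell\Delta$ by a subset $S'$ of the union that avoids $t$ and satisfies

$$|S'\cap B_i|\le(1+2/\ell)\,k_B/2\qquad\text{for all }B\text{ and }i=1,2.$$

*Proof.* Call a catalogue node *heavy* if it contains $t$ or more than $K$ elements of $S$, and *light* otherwise. The maximal light nodes are disjoint, cover $S$ and avoid $t$. In the tree of $B$ there are at most $k_B/K+1$ heavy nodes at each depth. A maximal light node is the root or a child of a heavy node, so their number is at most $2\ell(k_B/K+1)\le4\ell k_B/K$.

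Apply Lemma 5 to the maximal light nodes of all pools at once. Summing (8) over those of $B$ gives

$$|S'\cap B_i|\le(1+1/\ell)k_B/2+12\ell^3k_B/K=(1+2/\ell)k_B/2.\qquad\square$$

### 4.3 A $(1+\varepsilon)$-approximation algorithm

Grouping by magnitude and merging along a balanced tree are familiar from Chan (2018). The following steps are performed for each $\delta\in\{1,2,4,\dots,M\}$, with $U=Q\delta$.

**Step 1:** For the *small* suppliers, those with $C_j\le\delta$, list all prefixes from Lemma 1 of cost at most $2U$. For the set $J$ of *large* suppliers, those with $C_j>U$, compute the list $H(J,U)$.

**Step 2:** For each $\gamma\in\{\delta,2\delta,4\delta,\dots,U/2\}$, start with the pool of all suppliers with $\gamma<C_j\le2\gamma$, and put

$$k_i(\gamma)=\frac U\gamma\Big(\frac{1+2/\ell}{2}\Big)^i.$$

In rounds $i=0,1,\dots$, as long as $k_i(\gamma)>K$, split every current pool of scale $\gamma$ by Lemma 6. Discard empty pools.

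**Step 3:** For each final pool $B$ of scale $\gamma$, let $\mathcal R(B)$ consist of the sets $\{j\in B:j\equiv a\pmod\pi\}$, where $\pi$ is one of the first $K\ell$ primes and $0\le a<\pi$. Compute the list

$$L(B)=P(B)\ \cup\bigcup_{R\in\mathcal R(B)}H(R,2\gamma)\otimes P(B\setminus R).$$

**Step 4:** Place the lists of Steps 1 and 3 at the leaves of a balanced binary tree. Combine them by $\otimes$, and record the list at the root.

The output is the union of the recorded lists, together with the plan that fully uses all suppliers with $C_j=0$.

**Lemma 8.** For fixed $\delta$, Steps 1–4 take time $\tilde O(N+Q^\rho)$.

*Proof.* Step 1 takes time $\tilde O(N+Q)$.

There are at most $\ell$ scales $\gamma$. Since $k_\ell(\gamma)\le e^2Q/M<K$, each has at most $\ell$ rounds. If $i\ge1$ rounds have been performed, then $k_i(\gamma)>K/2$. The number of pools of scale $\gamma$ is then at most

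$$2^i=\frac U\gamma\cdot\frac{(1+2/\ell)^i}{k_i(\gamma)}\le\frac U\gamma.\tag{9}$$

The bound $U/\gamma$ also holds before the first round. So the numbers $\gamma/\delta$, summed over the current pools of one scale, never exceed $Q$. By Lemma 6, Step 2 takes time $\tilde O(n+Q^\rho)$.

The size of $\mathcal R(B)$ is polynomial in $\ell$, and all plans involved in $L(B)$ cost at most $2\gamma(K+1)$. By Lemmas 2–4 and (9), Step 3 takes time $\tilde O(N+Q^\rho)$ and produces $\tilde O(N+Q)$ plans.

Again by (9), the largest costs of the leaf lists in Step 4 add up to $\tilde O(U)$. The same then holds for the nodes of any one height. By Lemma 3, processing one height increases the total size of the current lists by only $\tilde O(Q)$. Each height therefore takes time $\tilde O(N+Q^\rho)$. The tree has at most $n+2$ leaves, so its height is at most $\ell$. □

**Lemma 9.** If $Z(D)\le U$, the list recorded for $\delta$ contains a plan of volume at least $D$ and cost at most $Z(D)+7\ell^3\delta$.

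*Proof.* Take an optimal plan as in Prop. 1, and let $t$ be its partially used supplier, if there is one. No large supplier is used fully. At most $k_0(\gamma)=U/\gamma$ suppliers of scale $\gamma$ are used fully. We transform this plan by successive replacements.

*Splitting.* For each round of Step 2, apply Lemma 7 to the fully used suppliers of all pools split in that round, over all scales at once. After $i$ rounds of scale $\gamma$, each of its pools contains at most $k_i(\gamma)$ fully used suppliers. Every final pool thus contains at most $K$. The shipment of $t$ is unchanged, and the total loss is at most $\ell^2\Delta$.

*Isolating $t$.* Suppose $t$ lies in a final pool $B^*$, and let $S^*$ be the set of suppliers now used fully in that pool. The positive integer $\prod_{j\in S^*}|t-j|$ is smaller than $2^{K\ell}$. Hence one of the first $K\ell$ primes does not divide it. The residue class of $t$ modulo this prime gives a set $R^*\in\mathcal R(B^*)$ with $t\in R^*$ and $S^*\subseteq B^*\setminus R^*$.

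*Entering the leaf lists.* Apply Lemma 5 to the catalogue roots of all final pools, taking $B^*\setminus R^*$ in place of $B^*$ if that pool exists. With loss $\ell\Delta$, the fully used sets become members of the lists $P(B)$ and $P(B^*\setminus R^*)$.

If $t\in B^*$ and this pool has scale $\gamma$, the shipment of $t$ costs at most $2\gamma$. Replace it by a member of $H(R^*,2\gamma)$, with loss $\delta$. Then Prop. 2 with $m=1$ moves the plan on $B^*$ into $L(B^*)$, with loss $\Delta$.

The part of the plan on the large suppliers is zero or consists of the shipment of $t$. Lemma 2 replaces it by a member of $H(J,U)$. The loss is $\delta$ if $t$ is large, and zero otherwise, since the budget $0$ is available. Finally, Lemma 1 replaces the part on the small suppliers by a prefix, with loss $\delta$. That prefix costs at most $U+\delta$ and is therefore listed.

*Merging.* The plan is now a sum of one member of each leaf list of Step 4. Applying Prop. 2 once for each height of the tree moves it into the root list, with loss at most $\ell\Delta$.

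Altogether, the loss is at most

$$(\ell^2+2\ell+1)\Delta+2\delta=\big(6\ell(\ell+1)^2+2\big)\delta\le7\ell^3\delta.\qquad\square$$

These lemmas yield the main result.

**Proposition 3.** *Let $\rho$ be admissible, let $0<\varepsilon\le1$, and consider problem (1)–(2) with integer data and $N$ tariffs. After deterministic preprocessing in time $\tilde O(N+\varepsilon^{-\rho})$, one can report for any demand $D$, in time $\tilde O(1)$, a value $z$ with*

$$Z(D)\le z\le(1+\varepsilon)Z(D).$$

*A feasible solution of cost at most $z$ is obtained in further time $\tilde O(n)$. In particular, the SSFCTP with integer data has a deterministic $(1+\varepsilon)$-approximation algorithm with running time $\tilde O(n+\varepsilon^{-1.834})$.*

*Proof.* There are $\ell+1$ values of $\delta$, and $Q=\tilde O(1/\varepsilon)$. Lemma 8 gives the preprocessing time. Sort the output by volume and store suffix minima of the costs. A binary search then finds the cheapest output plan of volume at least $D$. Let $z$ be its cost. Following the pointers and removing the surplus volume gives a feasible solution in time $\tilde O(n)$. In particular, $z\ge Z(D)$.

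If $Z(D)=0$, an optimal solution uses only suppliers with $C_j=0$, and the additional output plan gives $z=0$. Otherwise $Q\le Z(D)<M$, so some $\delta$ satisfies $Z(D)\le Q\delta<2Z(D)$. Lemma 9 and (3) give

$$z-Z(D)\le7\ell^3\delta\le\varepsilon Q\delta/2<\varepsilon Z(D).$$

Division by $Q$ restores the original cost units. □

## 5 Comparison with convolution

The exponent in Prop. 3 can be lowered only by finding a faster convolution algorithm. The argument is a variant of the reductions from convolution to the knapsack problem by Künnemann et al. (2017) and Cygan et al. (2019).

**Proposition 4.** *Let $1\le\rho\le2$. The value queries of Prop. 3 for the SSFCTP can be supported deterministically with preprocessing time $\tilde O(n+\varepsilon^{-\rho})$ and query time $\tilde O(1)$ if and only if $\rho$ is admissible.*

*Proof.* Sufficiency is Prop. 3. For necessity, it is enough to compute the $(\max,+)$-convolution of integer sequences $A,B$ indexed by $0,\dots,m-1$. After adding the same affine function of the index to both, we may assume that they are nondecreasing with entries in $[0,V)$ for an integer $V$.

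For each $i$, create one supplier with fixed cost $4m+i$ and capacity $V+A_i$, and one with fixed cost $6m+i$ and capacity $3V+B_i$. All unit costs are zero.

Consider a budget $10m+k$ with $0\le k\le2m-2$. It pays for at most two suppliers, and for at most one of the second kind. It does pay for some pair with one supplier of each kind. Such pairs have capacity at least $4V$, whereas every other affordable set has capacity below $4V$. By monotonicity of $A$ and $B$,

$$\max\{D:Z(D)\le10m+k\}=4V+\max_{i+j=k}(A_i+B_j).$$

Take $\varepsilon=1/(12m)$. A reported value $z$ satisfies $\lfloor z\rfloor=Z(D)$ if $Z(D)<12m$, and $z\ge12m$ otherwise. Each entry of the convolution is therefore found by binary search on $D$. Since $n=2m$, the total time is $m^\rho$ times a polynomial in $\log(2mV)$. □

## 6 Conclusions

For integer data, the SSFCTP can be approximated within $1+\varepsilon$ in the time needed to read the input and perform one convolution of length $1/\varepsilon$, apart from polylogarithmic factors. The same holds for nondecreasing piecewise linear concave costs. With $\rho=1.834$, time $\tilde O(n)$ suffices for the ratio $1+n^{-0.545}$ for the SSFCTP. If the data are polynomially bounded in $n$, time $O(n^2)$ suffices for the ratio $1+n^{-1.09}$. The corresponding ratios of Görtz and Klose (2006) are $2$ and $3/2$.

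These results are asymptotic. The hidden logarithmic factors are large and depend on $W$, and the algorithm has not been tested numerically. Schemes with running time $\mathrm{poly}(n)/\varepsilon$ remain preferable when $n$ is very small compared with $1/\varepsilon$. Prop. 4 concerns the all-demands problem, and we leave open whether a single demand allows a smaller exponent.
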